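\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}

\title{Global Convergence of Joint Partial Correlation Estimation Via a Semidefinite Constraint and Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
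\noindent
The SPACE method and its matrix-variate version, matSPACE, estimate a Gaussian graph by alternating between a joint lasso for the partial correlations and an update of the residual variances. Their published guarantees concern one lasso step run with accurate variances. We show that the alternation itself can be inconsistent. For one fixed covariance matrix, each of the three standard weights and all small penalties, the iterates from the usual starting point stay away from the truth however large the sample is.
We then prove that, for inverse-variance weights, the failure disappears when the lasso is solved over positive semidefinite matrices and the variance update is truncated and damped. Suppose that the partial correlation matrix has eigenvalues between known positive constants and that the graph has $q$ nodes and maximum degree $d$. With a suitable penalty and a small fixed step, the iterates from every starting point in the truncation range reach an average $\ell_1$ error per node of $d^{O(1)}\sqrt{\log q/N}$ in logarithmically many steps. The effective sample size $N$ may be as small as $d^{O(1)}\log q$, where the exponents depend on the eigenvalue bounds. No pilot estimator or irrepresentable condition is needed. If $N\ge d^{O(1)}q\log q$, the iterates converge to a unique fixed point, which is positive definite and solves the original SPACE equations. The error bound also holds for every positive semidefinite fixed point of the original method, with these weights, whose variances lie in the truncation range.

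\vskip0.5cm
\noindent {\bf Keywords:} Matrix-variate data; Gaussian graphical model; partial correlation; pseudo-likelihood; global convergence.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many studies record a matrix of measurements on each subject. Examples include gene expression across tissues \citep{Yin:2012}, brain signals across time \citep{Xia:2017}, and plasma proteins across clinical visits \citep{Kim:2026}. A common goal is to find which columns, or which rows, remain dependent after the others are accounted for.

One popular tool regresses every variable on the rest and ties the regressions together through their common partial correlations. This is the SPACE method of \citet{Peng:2009}, which \citet{Kim:2026} carried over to matrix data under the name matSPACE. The regressions involve unknown residual variances, so the method alternates between fitting the partial correlations and recomputing the variances.

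\citet{Kim:2026} point to two weaknesses of this scheme. The output need not be positive definite, although it almost always was in their experiments. The alternation also need not converge, and they suggest looking for a convex replacement. This paper shows that the two weaknesses are closely linked: positive semidefiniteness is what makes the variance update move in the right direction.

\subsection{Related work}

Earlier work on joint regression follows two branches: (1) keeping the alternation and analyzing one half of it, and (2) replacing it by the minimization of a single objective.

In the first branch, \citet{Peng:2009} proved estimation and selection consistency of the lasso step, assuming that a uniformly accurate estimator of the residual variances is supplied. \citet{Kim:2026} proved an $\ell_2$ bound of the same kind for $n$ matrices of size $p\times q$. They used a least squares pilot estimator and required $np$ to exceed a multiple of $q$. Neither result says that the alternation produces accurate variances. \citet{Khare:2015} gave numerical examples, at fixed sample sizes and penalties, in which it oscillates. A similar alternation appears in \citet{Rocha:2008}, who also discuss a semidefinite constraint. We are not aware of an earlier global convergence theorem for the residual variance update, or of a proof that it can fail with unlimited data.

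In the second branch, the symmetric lasso \citep{Friedman:2010} and CONCORD \citep{Khare:2015} minimize penalized versions of the pseudo-likelihood of \citet{Besag:1975}. \citet{Zhang:2014} minimize a quadratic loss over positive definite matrices. These methods penalize entries of the precision matrix rather than partial correlations. \citet{Carter:2024} penalize partial correlations in the full likelihood, which gives a non-convex problem. All of these define estimators different from SPACE. For matrix data, rates for likelihood-based estimators are given by \citet{Zhou:2014} and \citet{Sun:2025}. \citet{Franks:2021} prove fast convergence of the unpenalized flip-flop algorithm, a different alternation whose two steps do minimize a common function.

Several tools in our proofs are borrowed. Comparing a sample iteration with its population version, up to statistical precision, follows \citet{Agarwal:2012} and \citet{Balakrishnan:2017}. Approximating matrix functions by banded polynomials goes back to \citet{Demko:1984}. The restricted eigenvalue argument is that of \citet{Loh:2012}.

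\subsection{Contributions}

This paper makes three contributions. First, we show that the original algorithm can be inconsistent (Theorem~\ref{thm:fail}). The failure occurs in a fixed model as the sample size grows. It holds for uniform, inverse-variance and degree-based weights, and neither further iterations nor damping can repair it.

Second, we identify a function that the variance update decreases. The update is not a minimization step for the pseudo-likelihood. However, with inverse-variance weights and no penalty, an exact identity shows that it is a descent direction when the fitted matrix is positive semidefinite. A constrained and damped version of the unpenalized algorithm therefore converges globally, at a rate that depends on eigenvalue bounds but not on the dimension (Theorem~\ref{thm:pop}). Neither the constraint nor the damping can be dropped.

Third, we prove that the penalized version converges to statistical precision in high dimensions (Theorem~\ref{thm:main}). For bounded degrees and eigenvalues, an effective sample size of order $\log q$ suffices, even for connected graphs. The result also yields a check for the original algorithm with inverse-variance weights: a positive semidefinite fixed point with moderate variances is accurate (Corollary~\ref{cor:cert}).

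Section~\ref{sec:meth} describes the two algorithms, and Section~\ref{sec:theory} states the convergence results. Section~\ref{sec:ex} presents the counterexamples, and Section~\ref{sec:discus} discusses limitations. All proofs are in the supplementary materials.

\section{Methods}\label{sec:meth}

\subsection{Matrix graphical model and partial correlation}

Let $Y^{(1)},\ldots,Y^{(n)}\in\mathbb{R}^{p\times q}$, $q\ge2$, be independent, with vectorizations distributed as $N_{pq}(0,V\otimes U)$ and $\tr(U)=p$. We study the column graph, since the row graph is obtained by transposing the data. Define
$$
\hS=\frac{1}{np}\sum_{h=1}^n (Y^{(h)})^\top Y^{(h)},\qquad N=\frac{np}{\|U\|_2}.
$$
We call $N$ the effective sample size. Ordinary vector data correspond to $p=1$ and $N=n$.

Write $V^{-1}=(\omega^*_{jk})$. The partial correlations are $\nu^*_{jk}=-\omega^*_{jk}/\sqrt{\omega^*_{jj}\omega^*_{kk}}$, and their nonzero values define the edges. The partial correlation matrix $R^*$ has unit diagonal and off-diagonal entries $-\nu^*_{jk}$.

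For a matrix $M$, we denote its $j$-th column by $M_j$. Its spectral, Frobenius and entrywise $\ell_1$ norms are $\|M\|_2$, $\|M\|_F$ and $\|M\|_1$.

\subsection{Estimation}

Let $R$ be symmetric with unit diagonal and off-diagonal entries $-\nu_{jk}$. For $\omega\in(0,\infty)^q$, put $D=\diag(\omega)^{1/2}$ and $\hA=D\hS D$. The mean squared residual of the $j$-th regression is
$$
\RSS_j(R,\omega)=\frac1{np}\sum_{h,i}\Big(Y^{(h)}_{ij}-\sum_{k\ne j}\sqrt{\frac{\omega_k}{\omega_j}}\,\nu_{jk}Y^{(h)}_{ik}\Big)^2=\frac{(R\hA R)_{jj}}{\omega_j}.
$$
The original algorithm starts from $\omega^{(0)}_j=1/\hS_{jj}$ and repeats
\begin{align}
R^{(t)}&\in\arg\min_R\ \frac12\sum_{j=1}^q f_j\RSS_j(R,\omega^{(t)})+\lambda\sum_{j<k}|R_{jk}|,\label{eq:origR}\\
1/\omega_j^{(t+1)}&=(1-\eta)/\omega_j^{(t)}+\eta\,\RSS_j(R^{(t)},\omega^{(t)}),\label{eq:origw}
\end{align}
with $\eta=1$. A value $\eta<1$ gives a damped version. The weights are uniform ($f_j=1$), inverse-variance ($f_j=\omega_j^{(t)}$), or degree-based. In the last case, $f_j$ is the degree of $j$ in the previous fit divided by the average degree, and it equals one at $t=0$. The precision matrix is estimated by $DRD$.

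We take inverse-variance weights, for which the loss is $\tr(R\hA R)/2$, and restrict $R$ to
$$
\cE=\{R:\ R\succeq0,\ R_{jj}=1\text{ for all }j\}.
$$
For a constant $K\ge4$, let $[x]_j$ be the point of the interval $[\hS_{jj}/K,\,K\hS_{jj}]$ nearest to $x$. Let $\cB$ be the set of $\omega$ for which every $1/\omega_j$ lies in the corresponding interval. Algorithm~\ref{alg} gives the resulting procedure, whose iterates remain in $\cB$.

\begin{algorithm}[ht]
\caption{Constrained and damped matSPACE}\label{alg}
\begin{algorithmic}[1]
\Require $\hS$; penalty $\lambda$; bound $K$; step $\eta$; any $\omega^{(0)}\in\cB$, by default $\omega_j^{(0)}=1/\hS_{jj}$
\For{$t=0,1,2,\ldots$}
\State With $\hA$ evaluated at $\omega^{(t)}$, let $R^{(t)}$ be any solution of
\begin{equation}\label{eq:step}
\min_{R\in\cE}\ \frac12\tr(R\hA R)+\lambda\sum_{j<k}|R_{jk}|
\end{equation}
\State $1/\omega_j^{(t+1)}\leftarrow(1-\eta)/\omega_j^{(t)}+\eta\,[\RSS_j(R^{(t)},\omega^{(t)})]_j$ for all $j$
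\EndFor
\end{algorithmic}
\end{algorithm}

Three features of the algorithm deserve comment.
\begin{itemize}
\item Problem \eqref{eq:step} is convex. If the usual solution of \eqref{eq:origR} is positive semidefinite, it already solves \eqref{eq:step}.
\item Rescaling the columns of the data, together with the starting point, does not change any $R^{(t)}$.
\item \citet{Kim:2026} divide the inverse-variance weights by their average and do not divide the loss by $np$. At any given iterate, this only changes the value of $\lambda$.
\end{itemize}

\section{Theoretical results}\label{sec:theory}

We use two assumptions.

\begin{assumption}[Boundedness of eigenvalues]\label{as:eig}
The eigenvalues of $R^*$ lie in $[4/K,K/4]$, where $K$ is the constant used in Algorithm~\ref{alg}.
\end{assumption}

\begin{assumption}[Sparsity]\label{as:deg}
Every node of the column graph has at most $d$ neighbors, where $d\ge2$.
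\end{assumption}

\noindent
The constant $K$ may be arbitrarily large, so the correlations need not be weak. In this section, $a,c,C$ and $\eta_0$ denote positive constants that depend only on $K$. We measure the error of $\omega$ by
$$
\Delta(\omega)^2=\sum_{j=1}^q(\omega_j/\omega^*_{jj}-1)^2 .
$$

The first result concerns the unpenalized algorithm without sampling error. It needs no sparsity. Since any positive definite input can play the role of $V$, it is a deterministic statement.

\begin{theorem}\label{thm:pop}
Suppose Assumption~\ref{as:eig} holds, $\hS=V$, $\lambda=0$ and $0<\eta\le\eta_0$. From every $\omega^{(0)}\in\cB$, Algorithm~\ref{alg} satisfies
$$
\Delta(\omega^{(t)})^2+\|R^{(t)}-R^*\|_F^2\le C(1-c\eta)^t\Delta(\omega^{(0)})^2,\qquad t\ge0 .
$$
\end{theorem}

A short calculation shows why definiteness matters. Consider a fixed point of the original algorithm with $\lambda=0$ and any positive weights. Put $G=\hA R-I$ and $F=\diag(f_j/\omega_j)$. The normal equations of \eqref{eq:origR} say that $GF+FG^\top$ is diagonal. Equation \eqref{eq:origw} says that the symmetric matrix $RG=R\hA R-R$ has zero diagonal. These two matrices are therefore orthogonal, which means that
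$$
\tr(FG^\top RG)=0 .
$$
If $R\succ0$, this forces $G=0$, and hence $DRD=\hS^{-1}$. If $R$ is indefinite, the trace can vanish by cancellation. Up to sign, $RG$ is the increment in the iteration of \citet{Schulz:1933} for inverting a matrix.

The main result allows sampling error, a positive penalty, and $q$ much larger than $N$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:eig} and~\ref{as:deg} hold. Let $0<\alpha\le1/2$ and $\varepsilon=\sqrt{\log(q/\alpha)/N}$. With probability at least $1-\alpha$, the following statements hold simultaneously for all $0<\eta\le\eta_0$, all $\omega^{(0)}\in\cB$, and all $\lambda$ with
$$
d^{a}\varepsilon\le\lambda\le d^{-a}.
$$
\begin{enumerate}
\item[(a)] For every $t\ge0$, the iterates of Algorithm~\ref{alg} satisfy
$$
\frac{\Delta(\omega^{(t)})^2}{q}\le C(1-c\eta)^t+d^a\lambda^2,\qquad
\frac{\|R^{(t)}-R^*\|_1}{q}\le \frac{C(1-c\eta)^t}{\lambda}+d^a\lambda .
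$$
The algorithm has a fixed point, and every fixed point $(\hR,\hat\omega)$ satisfies
\begin{equation}\label{eq:fp}
\Delta(\hat\omega)^2/q\le d^a\lambda^2,\qquad \|\hR-R^*\|_1/q\le d^a\lambda .
\end{equation}
\item[(b)] If also $d^aq\lambda^2\le1$, the fixed point is unique and the iterates converge to it geometrically. It satisfies $\hR\succ0$ and $\|\hR-R^*\|_F^2\le d^aq\lambda^2$. It is also a fixed point of the original algorithm \eqref{eq:origR}--\eqref{eq:origw} with inverse-variance weights.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:cert}
Under the assumptions of Theorem~\ref{thm:main}, on the same event and for the same range of $\lambda$, let $(\hR,\hat\omega)$ be any fixed point of the original algorithm with inverse-variance weights. If $\hR\succeq0$ and $\hat\omega\in\cB$, then \eqref{eq:fp} holds. If $d^aq\lambda^2\le1$, exactly one such fixed point exists.
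\end{corollary}

\noindent
The proofs are given in Appendix~\ref{sec:pf}. Take $\lambda=d^a\varepsilon$, and suppose that $d$, $K$ and $\|U\|_2$ are bounded and that $\eta$ and $\alpha$ are fixed. After $O(\log(np))$ steps, the average $\ell_1$ error per node is of order $\sqrt{\log q/(np)}$. Part (a) then needs only $np\gtrsim\log q$, and part (b) needs $np\gtrsim q\log q$.

This rate is the usual one for sparse precision matrices, and other estimators attain it \citep[e.g.,][]{Sun:2013}. The new point is that the alternation attains it without an accurate starting value. The two conditions on the fixed point in Corollary~\ref{cor:cert} can be checked from the output.

\section{Counterexamples}\label{sec:ex}

We first show that the original algorithm can be inconsistent.

\begin{theorem}\label{thm:fail}
There exist an odd $q$, a $q\times q$ correlation matrix $V$, a neighborhood $\mathcal V$ of $V$, and $\lambda_0>0$ with the following properties. The eigenvalues of $R^*$ lie in $[1/11,11]$, and the graph has $(q-1)/2$ missing edges. Run \eqref{eq:origR}--\eqref{eq:origw} from $\omega_j^{(0)}=1/\hS_{jj}$, with any $\hS\in\mathcal V$, any $0\le\lambda\le\lambda_0$, any $0<\eta\le1$, and any of the three weights. Then, for a fixed node $j_0$ and all $t\ge0$,
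$$
\omega^{(t)}_{j_0}\le\omega^*_{j_0j_0}/4,\qquad |R^{(t)}_{jk}|\ge1/q\quad\text{for every missing edge }(j,k).
$$
With inverse-variance weights, every $R^{(t)}$ is indefinite, and the algorithm has an indefinite fixed point.
\end{theorem}

Since $\hS\to V$ in probability as $N\to\infty$, the failure has probability tending to one along every sequence $\lambda\to0$. Theorem~\ref{thm:main} applies to the same model with $K=44$. The truncation would be inactive along these trajectories, so it is the constraint that makes the difference.

The constraint alone is not enough either.

\begin{proposition}\label{prop:cycle}
There is a positive definite $3\times3$ matrix $V$ for which Algorithm~\ref{alg}, with $\hS=V$, $\lambda=0$, $\eta=1$ and the default start, does not converge for any $K$ satisfying Assumption~\ref{as:eig}.
\end{proposition}

\noindent
Both constructions are given in Appendix~\ref{sec:constr}.

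\section{Discussion}\label{sec:discus}

This paper shows that the residual variance update of SPACE and matSPACE can be kept, provided that it is truncated and damped and that the fitted matrix stays positive semidefinite. The frequent positive definiteness reported by \citet{Kim:2026} is thus informative. Under the conditions of Corollary~\ref{cor:cert}, it guarantees that a converged fit is accurate.

The results have several limitations. The exponent $a$ depends on $K$ and may be large, so the dependence on growing degrees is probably far from sharp. The step $\eta_0$ is conservative, and the constrained problem costs more than a lasso when the constraint is active. Part (a) of Theorem~\ref{thm:main} controls an average over nodes, and it does not give exact support recovery or convergence to a single point. Finally, the descent argument uses inverse-variance weights. We do not know whether the constrained algorithm converges globally with uniform or degree-based weights.

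\clearpage
\appendix
\section*{Supplementary Materials}

Appendix~\ref{sec:pf} derives the convergence theorems from four lemmas, which are proved in Appendix~\ref{sec:lem}. Appendix~\ref{sec:constr} constructs the counterexamples.

\section{Proof of theoretical results}\label{sec:pf}

In Appendices~\ref{sec:pf} and~\ref{sec:lem}, Assumption~\ref{as:eig} is in force. The constants $c,C$ depend only on $K$ and may change from line to line.

By scale invariance, we may take $\omega^*_{jj}=1$ for all $j$. Then $V=(R^*)^{-1}$, $1\le V_{jj}\le K/4$, and $\Delta=\Delta(\omega)=\|\omega-\mathbf 1\|_2$. We work under the condition
\begin{equation}\label{eq:diag}
V_{jj}/2\le\hS_{jj}\le2V_{jj}\quad\text{for all }j.
\end{equation}
It is trivial in Theorem~\ref{thm:pop}, and it follows from Lemma~\ref{lem:conc} in Theorem~\ref{thm:main}. It implies that the $j$-th truncation interval contains $[1/2,2V_{jj}]$, and that $\cB\subset\cW:=[K^{-2},K^2]^q$.

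\subsection{Proof of Theorem~\ref{thm:pop}}

For $\omega\in\cW$, let $A=DVD$. Its eigenvalues lie in $[1/b,b]$, where $b=K^3$. Let $R$ be the unique minimizer of $\tr(RAR)$ over $\cE$, and define the profile pseudo-likelihood loss
$$
\Phi(\omega)=\tr(RAR)-\sum_j\log\omega_j-q .
$$
Put
$$
G=AR-I,\qquad r_j=(RG)_{jj},\qquad g_j=(GR)_{jj},\qquad T=\tr(G^\top RG).
$$
The vector $r$ drives the variance update, because the population mean squared residual is $(1+r_j)/\omega_j$. The vector $g$ acts as the gradient of $\Phi$ with respect to $\log\omega$.

The identity matrix is strictly feasible, so the optimality conditions hold. They give a diagonal matrix $L$ and a matrix $Z\succeq0$ with
\begin{equation}\label{eq:kkt}
(G+G^\top)/2=L+Z,\qquad RZ=0 .
\end{equation}
The proof rests on two lemmas.

\begin{lemma}\label{lem:id}
The following statements hold for all $\omega,\omega'\in\cW$.
\begin{enumerate}
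\item[(i)] $\langle g,r\rangle=2T-\|r\|_2^2$ and $\|r\|_2^2\le T$. Also, $g_j\le A_{jj}-1$ and $r_j\ge\omega_j-1$.
\item[(ii)] $\|R\|_2\le b^4$, and $\|G\|_2$, $\|L\|_2$ and $\|g\|_\infty$ are at most $C$.
\item[(iii)] $\Phi(\omega')\le\Phi(\omega)+\langle g,z\rangle+C\|z\|_2^2$, where $z_j=\log(\omega_j'/\omega_j)$.
\item[(iv)] Both $\Phi(\omega)$ and $\|G\|_F^2$ lie between $c\Delta^2$ and $C\Delta^2$. Each of $\|g\|_2$, $\|r\|_2$, $\|Z\|_F$ and $\|R-R^*\|_F$ is at most $C\Delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:coer}
For all $\omega\in\cW$, we have $T\ge c\Delta^2$.
\end{lemma}

Fix $\omega\in\cB$ and let $\hR$ solve \eqref{eq:step}. Define the truncated population and sample directions
$$
\bar r_j=\omega_j[(1+r_j)/\omega_j]_j-1,\qquad \hat r_j=\omega_j[\RSS_j(\hR,\omega)]_j-1 .
$$
Since $(1+r_j)/\omega_j\ge1$, only the upper truncation can affect $\bar r_j$. Hence $\omega_j-1\le\bar r_j\le r_j$, and $\|\bar r\|_2\le C\Delta$. If the upper truncation is active, then $\bar r_j\ge A_{jj}-1\ge g_j$. In that case,
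$$
g_j(r_j-\bar r_j)\le\bar r_j(r_j-\bar r_j)\le r_j^2/4 .
$$
Lemmas~\ref{lem:id} and~\ref{lem:coer} now give
$$
\langle g,\bar r\rangle\ge2T-\tfrac54\|r\|_2^2\ge\tfrac34T\ge c\Delta^2 .
$$

The next iterate is $\omega_j^+=\omega_j/(1+\eta\hat r_j)$, where $\hat r_j\ge-1$. For $\eta\le1/2$, the increment $z_j=-\log(1+\eta\hat r_j)$ satisfies $|z_j+\eta\hat r_j|\le\eta^2\hat r_j^2$ and $|z_j|\le2\eta|\hat r_j|$. By Lemma~\ref{lem:id},
\begin{align*}
\Phi(\omega^+)-\Phi(\omega)&\le-\eta\langle g,\hat r\rangle+C\eta^2\|\hat r\|_2^2\\
&\le-c\eta\Delta^2+C\eta\Delta\|\hat r-\bar r\|_2+C\eta^2(\Delta^2+\|\hat r-\bar r\|_2^2).
\end{align*}
Thus there are $\eta_0,c_1,C_1>0$, depending only on $K$, such that
\begin{equation}\label{eq:descent}
\Phi(\omega^+)\le\Phi(\omega)-c_1\eta\Delta^2+C_1\eta\|\hat r-\bar r\|_2^2\qquad\text{for }\eta\le\eta_0 .
\end{equation}
Under the conditions of Theorem~\ref{thm:pop}, we have $\hR=R$ and $\hat r=\bar r$. Lemma~\ref{lem:id}(iv) then gives $\Phi(\omega^+)\le(1-c\eta)\Phi(\omega)$, and the theorem follows. \qed

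\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:cert}}

Two more lemmas control the sampling error.

\begin{lemma}\label{lem:conc}
With probability at least $1-\alpha$, every principal submatrix of $\hS-V$ of order $k\le1/(8\varepsilon^2)$ has spectral norm at most $6K\varepsilon\sqrt k$. If $\varepsilon\le c$, then on this event \eqref{eq:diag} holds, $\max_{j,k}|\hS_{jk}-V_{jk}|\le C\varepsilon$, and
\begin{equation}\label{eq:re}
v^\top\hS v\ge(2/K)\|v\|_2^2-C\varepsilon^2\|v\|_1^2\qquad\text{for all }v\in\mathbb{R}^q .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:sample}
Suppose Assumption~\ref{as:deg} and the event of Lemma~\ref{lem:conc} hold. For each $\delta\in(0,1)$, there is an integer $\ell=\ell(K,\delta)$ with the following property. Put $s=d^{\ell+1}$, and let $C_0s\varepsilon\le\lambda\le s^{-1/2}$. Then, for every $\omega\in\cB$ and every solution $\hR$ of \eqref{eq:step},
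$$
\|\hat r-\bar r\|_2^2\le C(\delta\Delta^2+sq\lambda^2),\qquad \|\hR-R^*\|_1\le C(\Delta^2/\lambda+sq\lambda).
$$
If $\hS\succeq(2/K)I$, then also $\|\hR-R^*\|_F^2\le C(\Delta^2+sq\lambda^2)$. The constants $C_0$ and $C$ depend on $K$ but not on $\delta$.
\end{lemma}

\noindent\emph{Part (a).}
Choose $\delta=\delta(K)$ so that $C_1C\delta\le c_1/2$, where $C$ is the constant of Lemma~\ref{lem:sample}. This fixes $\ell$. Since $d\ge2$, we may choose $a=a(K)$ so that $d^a/s$ exceeds any required constant. Put $\rho=\lambda\sqrt{sq}$. Then \eqref{eq:descent} gives
$$
\Phi(\omega^{(t+1)})\le(1-c\eta)\Phi(\omega^{(t)})+C\eta\rho^2 .
$$
Since $\Phi\le Cq$ on $\cW$, it follows that
\begin{equation}\label{eq:rate}
\Delta(\omega^{(t)})^2\le Cq(1-c\eta)^t+C\rho^2 .
\end{equation}
Together with Lemma~\ref{lem:sample}, this proves both bounds on the iterates. Starting at a fixed point and letting $t\to\infty$ gives \eqref{eq:fp}.

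For existence, note that the loss in \eqref{eq:step} is strictly convex in $\hA^{1/2}R$. All solutions therefore have the same mean squared residuals. As $\cE$ is compact, these residuals are continuous in $\omega$. The update thus maps the box $\cB$ continuously into itself, and Brouwer's theorem applies.

\medskip
\noindent\emph{Part (b).}
By increasing $a$, we may assume that $\rho$ is smaller than any given constant depending on $K$. Lemma~\ref{lem:conc} with $k=q$ gives $\|\hS-V\|_2\le C\rho$. Hence $(2/K)I\preceq\hS\preceq KI$, and \eqref{eq:step} has a unique solution.

Use the coordinates $\phi_j=1/\omega_j$. Let $\mathcal N=\{\phi:\|\phi-\mathbf 1\|_2\le\kappa\}$, where $\kappa\le1/4$ is chosen below. On $\mathcal N$, Lemma~\ref{lem:sample} gives $\|\hR-R^*\|_F\le C(\kappa+\rho)$, so $\|\hR\|_2\le C$.

Take $\phi,\phi'\in\mathcal N$, and let $H=\hR'-\hR$ be the difference of the corresponding solutions. Adding their two optimality inequalities yields
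$$
\tr(H\hA H)\le\tr\{H(\hA-\hA')\hR'\}\le C\|H\|_F\|\phi-\phi'\|_2 .
$$
Therefore $\|H\|_F\le C\|\phi-\phi'\|_2$. The matrix $B=D\hR D^{-1}$ has unit diagonal and satisfies
$$
\|B-B'\|_F\le C\|\phi-\phi'\|_2,\qquad \|B-R^*\|_F\le C(\kappa+\rho).
$$
Since $VR^*=I$, the second bound gives $\|\hS B_j-e_j\|_2\le C(\kappa+\rho)$, where $e_j$ is the $j$-th coordinate vector.

The mean squared residuals are $\Psi_j(\phi)=B_j^\top\hS B_j$. The $j$-th entry of $B_j-B_j'$ is zero, so
$$
\Psi_j(\phi)-\Psi_j(\phi')=(B_j-B_j')^\top\{(\hS B_j-e_j)+(\hS B_j'-e_j)\}.
$$
Thus $\Psi$ has Lipschitz constant $C(\kappa+\rho)$ on $\mathcal N$. Fix $\kappa=\kappa(K)$ so that this constant is at most $1/2$ for all small $\rho$.

At $\phi=\mathbf 1$ we have $\bar r=0$, so $\|\hat r\|_2\le C\rho$ by Lemma~\ref{lem:sample}. The truncation is then inactive at this point, and $\|\Psi(\mathbf 1)-\mathbf 1\|_2\le C\rho\le\kappa/2$. Hence $\Psi$ maps $\mathcal N$ into itself, and the truncation is inactive throughout $\mathcal N$. The update $(1-\eta)\phi+\eta\Psi(\phi)$ is therefore a contraction of $\mathcal N$, with factor $1-\eta/2$.

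By \eqref{eq:rate}, every trajectory enters $\mathcal N$. This proves uniqueness and geometric convergence. At the fixed point, $\|\hR-R^*\|_F\le C\rho$, so $\hR\succ0$. The constraint is inactive there, and by convexity $\hR$ also solves \eqref{eq:origR}. This proves (b).

\medskip
Finally, a fixed point of the original algorithm with $\hR\succeq0$ and $\hat\omega\in\cB$ is a fixed point of Algorithm~\ref{alg}. Corollary~\ref{cor:cert} thus follows from (a) and (b). \qed

\section{Proof of the lemmas}\label{sec:lem}

\subsection{Proof of Lemma~\ref{lem:id}}

(i) The matrix $E=RG=RAR-R$ is symmetric, so $E=G^\top R$. It follows that $\tr(EG)=\tr(EG^\top)=T$ and $\tr(EZ)=0$. Taking the inner product of \eqref{eq:kkt} with $E$ gives $T=\sum_jL_{jj}r_j$.

Multiplying \eqref{eq:kkt} by $R$ on the right and reading the diagonal gives
\begin{equation}\label{eq:gr}
g_j+r_j=2L_{jj}.
\end{equation}
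Hence $\langle g,r\rangle=2T-\|r\|_2^2$. Since $R\succeq0$, the Cauchy--Schwarz inequality gives
$$
r_j^2=(e_j^\top RG_j)^2\le R_{jj}\,G_j^\top RG_j .
$$
Summing over $j$ shows that $\|r\|_2^2\le T$.

Next, $Z_{jj}\ge0$ implies
\begin{equation}\label{eq:Lup}
1+L_{jj}\le(AR)_{jj}\le\sqrt{A_{jj}(1+r_j)}\le(A_{jj}+1+r_j)/2 .
\end{equation}
With \eqref{eq:gr}, this gives $g_j\le A_{jj}-1$. Finally, $1=R_{jj}^2\le(RAR)_{jj}(A^{-1})_{jj}=(1+r_j)/\omega_j$.

(ii) Let $w$ be a unit eigenvector of $R$ for its largest eigenvalue $\mu$. Then $Zw=0$. Since $0\preceq R\preceq\mu I$, we have $1+r_j\le b(R^2)_{jj}\le b\mu$. By \eqref{eq:kkt} and \eqref{eq:Lup},
$$
\mu/b\le\mu\,w^\top Aw=w^\top(I+L)w\le b\sqrt\mu .
$$
Thus $\mu\le b^4$. The other bounds follow from the definitions and \eqref{eq:gr}.

(iii) Keep $R$ fixed, and let $M=\diag(z)$ and $A_t=e^{tM/2}Ae^{tM/2}$. The function
$$
h(t)=\tr(RA_tR)-\sum_j(\log\omega_j+tz_j)-q
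$$
satisfies $h(0)=\Phi(\omega)$, $h(1)\ge\Phi(\omega')$ and $h'(0)=\langle g,z\rangle$. For $t\in[0,1]$,
$$
h''(t)=\tfrac14\tr\{R^2(M^2A_t+2MA_tM+A_tM^2)\}\le b\|R\|_2^2\|z\|_2^2 .
$$
Taylor's theorem gives the claim.

(iv) At $\omega=\mathbf 1$, we have $R=R^*$, $\Phi=0$ and $g=0$. Part (iii) then gives $\Phi(\omega)\le C\Delta^2$. By (i), $\Phi(\omega)\ge\sum_j(\omega_j-1-\log\omega_j)\ge c\Delta^2$. Moreover,
$$
\tr(G^\top A^{-1}G)=\Phi(\omega)+\sum_j(\log\omega_j+1/\omega_j-1).
$$
The last sum lies in $[0,C\Delta^2]$, which proves the bounds on $\|G\|_F^2$. The bounds on $g$, $r$ and $Z$ follow from (ii), \eqref{eq:gr} and \eqref{eq:kkt}. For the last bound, write $R-R^*=A^{-1}G+(D^{-1}R^*D^{-1}-R^*)$. \qed

\subsection{Proof of Lemma~\ref{lem:coer}}

The difficulty is that $R$ may have small eigenvalues. Let $\Pi$ be the spectral projection of $R$ onto the eigenvalues below $1/(2b)$. Let $k$ be its rank, and put $\Pi^\perp=I-\Pi$. Then
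$$
c\Delta^2\le\|G\|_F^2=\|\Pi G\|_F^2+\|\Pi^\perp G\|_F^2\le Ck+2bT .
$$
It suffices to prove that $k\le CT$.

For a unit vector $w$ in the range of $\Pi$, \eqref{eq:kkt} gives $w^\top Lw\le b\|Rw\|_2-1\le-1/2$. Hence $\tr(\Pi L)\le-k/2$.

Equation \eqref{eq:kkt} also gives $RLR=(ER+RE)/2$, where $E=RG$ satisfies $\|E\|_F^2\le\|R\|_2T$. Therefore
$$
\|RLR\|_F\le C\sqrt T,\qquad \|\Pi^\perp L\Pi^\perp\|_F\le C\sqrt T .
$$
The matrix $L-\Pi^\perp L\Pi^\perp$ has rank at most $2k$. Let $L'$ keep the $2k$ diagonal entries of $L$ that are largest in absolute value, or all of them if $2k>q$. By the Eckart--Young theorem, $\|L-L'\|_F\le C\sqrt T$.

We bound $\tr L'$ in two ways. First, $\Pi^\perp L'\Pi^\perp$ has rank at most $2k$ and Frobenius norm at most $C\sqrt T$. Thus
$$
\tr L'=\tr(\Pi L)+\tr\{\Pi(L'-L)\}+\tr(\Pi^\perp L'\Pi^\perp)\le-k/2+C\sqrt{kT}.
$$
Second, $L'$ is diagonal and $R$ has unit diagonal, so $\tr L'=\tr(R^{1/2}L'R^{1/2})$. This matrix also has rank at most $2k$, and
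$$
\|R^{1/2}L'R^{1/2}\|_F^2=\tr(L'RL'R)\le\|L'\|_F\|RL'R\|_F\le C\sqrt{kT}.
$$
Hence $|\tr L'|\le Ck^{3/4}T^{1/4}$. Combining the two bounds gives $k/2\le C\sqrt{kT}+Ck^{3/4}T^{1/4}$, and so $k\le CT$. \qed

\subsection{A sparse approximation of the population fit}

When $\omega$ is wrong, $R$ need not be sparse even though $R^*$ is. We show that it is close to a sparse feasible matrix, with an error that is small relative to $\Delta$.

Call a matrix \emph{$\ell$-banded} if its $(j,k)$ entry vanishes whenever $j$ and $k$ are more than $\ell$ steps apart in the true graph. The matrix $R^*$ is $1$-banded, and bandwidths add under multiplication.

\begin{lemma}\label{lem:band}
For each $\delta\in(0,1)$, there is an integer $\ell=\ell(K,\delta)\ge1$ with the following property. For every $\omega\in\cW$, some $\ell$-banded $\tR\in\cE$ satisfies $\|\tR-R\|_F\le\delta\Delta$ and $\|\tR\|_2\le C$, where $C$ does not depend on $\delta$.
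\end{lemma}

\begin{proof}
Consider matrices $X$ that are functions of $(q,R^*,\omega)$. Call $X$ \emph{local} if two conditions hold:
\begin{itemize}
\item $\|X\|_F\le C_X\Delta$ for some constant $C_X$;
\item for every $\delta>0$, there is $\ell$ such that $X$ is within Frobenius distance $\delta\Delta$ of an $\ell$-banded matrix with spectral norm at most $\ell$.
\end{itemize}
Neither $C_X$ nor $\ell$ may depend on $(q,R^*,\omega)$. Put $J=[4/K,K/4]$.

Locality is preserved by linear combinations, by transposition, and by the map $\off(\cdot)$ that deletes the diagonal. It is also preserved by multiplication by $A$. Indeed, polynomial approximation of $1/x$ on $J$ shows that $A=D(R^*)^{-1}D$ is a uniform limit of banded matrices in spectral norm.

\smallskip
\emph{Step 1: matrix functions.}
Let $M,M'$ be symmetric, with orthonormal eigenpairs $(\mu_i,w_i)$ and $(\mu_k',w_k')$. For any function $\psi$,
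$$
\|\psi(M)-\psi(M')\|_F^2=\sum_{i,k}\{\psi(\mu_i)-\psi(\mu'_k)\}^2(w_i^\top w'_k)^2 .
$$
Consequently,
\begin{equation}\label{eq:lip}
\|\psi(M)-\psi(M')\|_F\le\beta\|M-M'\|_F\quad\text{if }|\psi(\mu_i)-\psi(\mu_k')|\le\beta|\mu_i-\mu_k'|\text{ for all }i,k.
\end{equation}

Let $\psi$ be Lipschitz on $\mathbb{R}$ and continuously differentiable near $J$. We claim that if $X$ is symmetric and local, then so is $\psi(R^*+X)-\psi(R^*)$.

By \eqref{eq:lip}, we may replace $X$ by a symmetric banded approximant $\widetilde X$ of norm at most $\ell$, at the cost of an arbitrarily small multiple of $\Delta$. Mollification and the Weierstrass theorem give polynomials $P$ that converge to $\psi$ uniformly on $[-\ell-K,\ell+K]$, and whose derivatives converge uniformly near $J$. For any $\beta\in(0,1)$, one of them satisfies $|P-\psi|\le\beta$ on this interval and
$$
|(\psi-P)(x)-(\psi-P)(y)|\le\beta|x-y|\qquad\text{for }|x|\le\ell+K,\ y\in J .
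$$
Apply \eqref{eq:lip} to $\psi-P$. It shows that the banded matrix $P(R^*+\widetilde X)-P(R^*)$ is a valid approximant, which proves the claim. If $\psi$ is bounded, this approximant has spectral norm at most $2\sup|\psi|+2$.

\smallskip
\emph{Step 2: $R-R^*$ is local.}
For symmetric $Q$, let $Q_-$ be obtained by applying $x\mapsto\min(x,0)$ to its eigenvalues. For $\mu\ge1$, let $Q^\mu$ minimize
$$
\tfrac12\tr(QAQ)+\tfrac\mu2\|Q_-\|_F^2
$$
over symmetric matrices with unit diagonal. Put $H=Q^\mu-R$. Comparing objective values at $Q^\mu$ and $R$, and using \eqref{eq:kkt}, gives
$$
\tfrac12\tr(HAH)\le-\tr(ZQ^\mu)-\tfrac\mu2\|Q^\mu_-\|_F^2\le\|Z\|_F\|Q^\mu_-\|_F-\tfrac\mu2\|Q^\mu_-\|_F^2\le\frac{\|Z\|_F^2}{2\mu}.
$$
Thus $\|Q^\mu-R\|_F\le C\Delta/\sqrt\mu$.

The objective is $(1/b)$-strongly convex and has a $(b+\mu)$-Lipschitz gradient. Run gradient descent from $Q^{(0)}=R^*$:
$$
Q^{(t+1)}=Q^{(t)}-\frac1{b+\mu}\off\Big\{\frac{AQ^{(t)}+Q^{(t)}A}{2}+\mu Q^{(t)}_-\Big\}.
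$$
It satisfies $\|Q^{(t)}-Q^\mu\|_F\le C\{1-1/(b^2+b\mu)\}^t\Delta$.

We show by induction that $Q^{(t)}-R^*$ is local for fixed $\mu$ and $t$. We have $\off(AQ^{(t)})=\off\{A(Q^{(t)}-A^{-1})\}$, and the $1$-banded matrix $R^*-A^{-1}$ is local. Also, $Q^{(t)}_-=Q^{(t)}_--R^*_-$ is local by Step 1. This completes the induction. Choosing first $\mu$ and then $t$ large shows that $R-R^*$ is local.

\smallskip
\emph{Step 3: restoring feasibility.}
Let $\delta\le2/K$. Define $\psi(x)=\min(x/\sqrt\delta,\sqrt x,b^2)$ for $x\ge0$, and $\psi(x)=0$ for $x<0$. On $[0,b^4]$, the function $x-\psi(x)^2$ is bounded by $\delta$ and vanishes for $x\ge\delta$. Applying \eqref{eq:lip} to the pair $R,R^*$ gives $\|R-\psi(R)^2\|_F\le C\delta\Delta$.

By Steps 1 and 2, $\psi(R)-(R^*)^{1/2}$ is within $\delta\Delta$ of a banded matrix of norm at most $2b^2+2$. Multiply this matrix by a sufficiently accurate polynomial approximation of $(R^*)^{-1/2}$, and add $I$. The result is a banded matrix $W$ with
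$$
\|W\|_2\le C,\qquad\|W-\psi(R)(R^*)^{-1/2}\|_F\le C\delta\Delta .
$$
Then $Q=WR^*W^\top$ is banded and positive semidefinite, with $\|Q\|_2\le C$ and $\|Q-R\|_F\le C\delta\Delta$.

Let $M=\diag\{\max(Q_{jj},1)^{-1/2}\}$. Obtain $\tR$ from $MQM$ by raising each diagonal entry to one. Then $\tR\in\cE$, $\|\tR\|_2\le C$, and
$$
\|\tR-Q\|_F^2\le C\sum_j(Q_{jj}-1)^2\le C\delta^2\Delta^2 .
$$
The constants $C$ in this step do not depend on $\delta$. Replacing $\delta$ by a smaller multiple completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}

Take $\ell$ and $\tR$ from Lemma~\ref{lem:band}. Each node has at most $s=d^{\ell+1}$ nodes within distance $\ell$, so $\|\tR_j\|_1\le C\sqrt s$. Put $H=\hR-\tR$, which has zero diagonal.

Compare the objective in \eqref{eq:step} at $\hR$ and at $\tR$. Splitting each column of $H$ into its entries inside and outside the band gives
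\begin{equation}\label{eq:basic}
\tfrac12\tr(H\hA H)+\tr(H\hA\tR)+\tfrac\lambda2\|H\|_1\le\lambda\sqrt s\sum_j\|H_j\|_2 .
\end{equation}
Decompose the linear term as
$$
\tr(H\hA\tR)=\tr\{H(\hA-A)\tR\}+\tr\{HA(\tR-R)\}+\tr\{(\hR-R)AR\}+\tr\{(R-\tR)AR\}.
$$
We bound these four terms from below.
\begin{itemize}
\item The first is at least $-C\varepsilon\sqrt s\|H\|_1\ge-\lambda\|H\|_1/4$, by Lemma~\ref{lem:conc}, when $C_0$ is large.
\item The second is at least $-b\sum_j\|\tR_j-R_j\|_2\|H_j\|_2$.
\item The third is nonnegative, since $R$ is optimal over $\cE$ and $\hR\in\cE$.
\item The fourth equals $\tr\{(R-\tR)G\}\ge-C\delta\Delta^2$, since $\tr(R-\tR)=0$.
\end{itemize}
Put $w_j=\lambda\sqrt s+b\|\tR_j-R_j\|_2$. Then $w_j\le C$ and $\sum_jw_j^2\le C(sq\lambda^2+\delta^2\Delta^2)$. Inequality \eqref{eq:basic} becomes
$$
\sum_j\Big(\tfrac12H_j^\top\hA H_j+\tfrac\lambda4\|H_j\|_1\Big)\le C\delta\Delta^2+\sum_jw_j\|H_j\|_2 .
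$$

By \eqref{eq:re}, every column satisfies $H_j^\top\hA H_j\ge c\|H_j\|_2^2$ or $\|H_j\|_2\le C\varepsilon\|H_j\|_1$. In the first case, $w_j\|H_j\|_2\le H_j^\top\hA H_j/4+Cw_j^2$. In the second, $w_j\|H_j\|_2\le\lambda\|H_j\|_1/8$ when $C_0$ is large. Therefore
\begin{equation}\label{eq:oracle}
\tr(H\hA H)+\lambda\|H\|_1\le C(\delta\Delta^2+sq\lambda^2).
\end{equation}

The matrix $\tR-R^*$ has at most $sq$ nonzero entries and Frobenius norm at most $C\Delta$. Hence $\|\tR-R^*\|_1\le C\sqrt{sq}\,\Delta\le C(\Delta^2/\lambda+sq\lambda)$. With \eqref{eq:oracle}, this proves the $\ell_1$ bound. The Frobenius bound follows in the same way when $\hS\succeq(2/K)I$.

It remains to compare the two directions. Write $\|v\|_M=(v^\top Mv)^{1/2}$. The map $x\mapsto\omega_j[x^2/\omega_j]_j$ is $C$-Lipschitz on $[0,\infty)$, so
$$
|\hat r_j-\bar r_j|\le C\Big(\|H_j\|_{\hA}+\big|\|\tR_j\|_{\hA}-\|\tR_j\|_A\big|+\|\tR_j-R_j\|_A\Big).
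$$
Since $\|\tR_j\|_A\ge c$, the middle term is at most $C\varepsilon\|\tR_j\|_1^2\le C\varepsilon s\le C\lambda$. Squaring, summing over $j$, and using \eqref{eq:oracle} completes the proof. \qed

\subsection{Concentration inequalities: proof of Lemma~\ref{lem:conc}}

Fix $v\ne0$. Diagonalizing $U$ shows that $v^\top\hS v/v^\top Vv$ is a weighted sum of independent $\chi^2_1$ variables. The weights sum to one, and the largest is $1/N$. By Lemma 1 of \citet{Laurent:2000}, this sum is within $2\sqrt{x/N}+2x/N$ of one with probability at least $1-2e^{-x}$.

For each $k\le1/(8\varepsilon^2)$, take $x=8k\log(q/\alpha)\le N$. There are at most $q^k$ supports of size $k$, and the unit sphere of each has a $1/4$-net with at most $9^k$ points. The spectral norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form over such a net. The first claim therefore fails with probability at most
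$$
\sum_{k\ge1}2(9q)^k(\alpha/q)^{8k}\le\alpha .
$$
The cases $k=1,2$ give \eqref{eq:diag} and the entrywise bound.

For \eqref{eq:re}, let $k=\lfloor c'/\varepsilon^2\rfloor$, where $c'=c'(K)$ is small. Split $v$ into blocks of $k$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt k$. Applying the first claim to each pair of blocks gives
$$
|v^\top(\hS-V)v|\le6K\varepsilon\sqrt{2k}\,\big(\|v\|_2+\|v\|_1/\sqrt k\big)^2\le(2/K)\|v\|_2^2+C\varepsilon^2\|v\|_1^2 .
$$
Since $V\succeq(4/K)I$, \eqref{eq:re} follows. \qed

\section{Construction of the counterexamples}\label{sec:constr}

\subsection{Proof of Theorem~\ref{thm:fail}}

Constants in this proof are numerical.

\smallskip
\emph{The model.}
Let $m$ be a large even integer and $q=m+1$. Label the nodes $0,1,\ldots,m$, take $j_0=0$, and split $1,\ldots,m$ into pairs. Let $R^*$ have unit diagonal and, for distinct $i,k\ge1$,
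$$
R^*_{0i}=-\frac3{\sqrt m},\qquad R^*_{ik}=\begin{cases}0,&\text{if $i$ and $k$ are paired},\\ 9/(m-2),&\text{otherwise.}\end{cases}
$$
Put $\Sigma=(R^*)^{-1}$ and $w=m^{-1/2}(0,1,\ldots,1)^\top$. On the plane $\mathcal P$ with basis $(e_0,w)$, the matrices $R^*$ and $\Sigma$ act as
$$
\begin{pmatrix}1&-3\\-3&10\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}10&3\\3&1\end{pmatrix}.
$$
The restriction $R^*_\perp$ of $R^*$ to $\mathcal P^\perp$ has eigenvalues $1$ and $1-18/(m-2)$, and trace $m-10$. So the spectrum of $R^*$ lies in $[1/11,11]$ for large $m$. Also, $\Sigma_{00}=10$ and $\Sigma_{ii}=1+O(1/m)$ for $i\ge1$.

Let $V$ be the correlation matrix of $\Sigma$. We work in the coordinates in which the covariance is $\Sigma$. There, uniform weights become $f_j=1/\Sigma_{jj}$, and the starting point is $\omega_j=1/\Sigma_{jj}$. We first take $\hS=\Sigma$ and $\lambda=0$. With $B=DRD^{-1}$,
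\begin{equation}\label{eq:excess}
\RSS_j=1+(B_j-R^*_j)^\top\Sigma(B_j-R^*_j).
\end{equation}

\smallskip
\emph{Symmetric states.}
Consider states with
$$
\omega_0=x\in[0.07,0.25],\qquad \omega_1=\cdots=\omega_m=y,\qquad|y-1|\le m^{-1/2}.
$$
The starting point is one of them. The solution of \eqref{eq:origR} is unique, so it is invariant under the permutations that fix $0$ and preserve the pairing. Hence $B$ preserves both $\mathcal P$ and $\mathcal P^\perp$, and on $\mathcal P$ it has the form
$$
\begin{pmatrix}1&-\beta x/y\\-\beta&10+\xi\end{pmatrix}.
$$
The unit diagonal requires $\tr(B_\perp-R^*_\perp)=-\xi$. Under this constraint, the contribution of $\mathcal P^\perp$ to $\sum_j\RSS_j$ is smallest at $B_\perp-R^*_\perp=-\xi R^*_\perp/(m-10)$. Its value there is $\xi^2/(m-10)$.

Put $z=3-\beta x/y$. By \eqref{eq:excess}, the pair $(\beta,\xi)$ minimizes
$$
f_0(\beta-3)^2+f_1\Big(10z^2+6z\xi+\xi^2+\frac{\xi^2}{m-10}\Big).
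$$
Here $f_1\to1$ as $m\to\infty$. We have $f_0=x$ for inverse-variance weights and $f_0=1/10$ for uniform weights. Uniformly over the symmetric states,
$$
\beta=3+3h+o(1),\qquad z=\frac{3(1-x)f_0}{f_0+x^2}+o(1),\qquad\xi=-3z+o(1),
$$
where $h=x(1-x)/(f_0+x^2)$. It follows that $\RSS_0=1+9h^2+o(1)$, and that $\RSS_i=1+O(1/m)$ for $i\ge1$.

For both weights, $0.6\le h\le1.2$ on $[0.07,0.25]$. For $f_0=x$, this is immediate from $h=(1-x)/(1+x)$. For $f_0=1/10$, it amounts to $10x-16x^2\ge0.6$ and $22x^2-10x+1.2\ge0$, both of which hold. Therefore $1/\RSS_0\in[0.071,0.237]$ for large $m$.

Use the coordinates $\phi_j=1/\omega_j$, and let $\Psi(\phi)$ be the vector of mean squared residuals. The symmetric states form a rectangle $\mathcal K\subset\mathcal P$. We have shown that $\Psi$ maps $\mathcal K$ into its relative interior.

The entries of $R$ are also explicit. For distinct $i,k\ge1$,
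$$
mR_{ik}=\begin{cases}-3z+o(1),&\text{if $i$ and $k$ are paired},\\ 3\beta x+o(1),&\text{otherwise.}\end{cases}
$$
Since $z>1$ and $\beta>3$, the fitted graph is complete and $|R_{ik}|>2/m$ on the pairs. In particular, degree-based weights remain uniform.

For inverse-variance weights, the determinant of $B$ on $\mathcal P$ is
$$
1-\frac{18x(1-x)}{(1+x)^2}+o(1).
$$
This is negative for large $m$, because $19x^2-16x+1<0$ on $[0.07,0.25]$. As $R$ is similar to $B$, it is indefinite.

\smallskip
\emph{Stability.}
We next bound the derivative of the smooth map $\Psi$ at a point of $\mathcal K$. Let a dot denote the derivative in an arbitrary direction $\dot\phi$. Put $\Omega=DRD$ and $W=\diag(f_j/\omega_j^2)$. The normal equations are
$$
\off(\Sigma\Omega W+W\Omega\Sigma)=0,\qquad\Omega_{jj}=\omega_j .
$$
The eigenvalues of $\Sigma$ and $W$ are bounded above and away from zero, and $\|\Omega\|_2\le C$. Differentiate the normal equations and take the inner product with $X=\off(\dot\Omega)$. This gives
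$$
c\|X\|_F^2\le\tr(X\Sigma XW)\le C\|X\|_F\|\dot\phi\|_2 .
$$
Since $B=\Omega\diag(\phi)$, it follows that $\|\dot B\|_F\le C\|\dot\phi\|_2$.

For $i\ge1$, we have $\|B_i-R_i^*\|_2=O(m^{-1/2})$. Then \eqref{eq:excess} gives $\sum_{i\ge1}\dot\Psi_i^2\le C\|\dot\phi\|_2^2/m$. Let $P$ be the orthogonal projection onto $\mathcal P^\perp$, and fix $m$ so large that $\|P\dot\Psi\|_2\le\|\dot\phi\|_2/4$.

For small $\tau>0$, consider the compact convex set
$$
\mathcal T=\{\phi:\ (I-P)\phi\in\mathcal K,\ \|P\phi\|_2\le\tau\}.
$$
On $\mathcal T$, we have $\|P\Psi(\phi)\|_2\le\tau/4+O(\tau^2)$, and $\Psi(\phi)$ is within $O(\tau)$ of $\Psi(\mathcal K)$. So $\Psi$ maps $\mathcal T$ into its interior, for both weights, when $\tau$ is small. The starting point is also an interior point.

The solution of \eqref{eq:origR} is continuous in $(\hS,\lambda,\phi)$. Hence these two properties, and the strict inequalities obtained above for $R$, persist for small $\tau$, for $\hS$ near $\Sigma$, and for small $\lambda$. By convexity, every damped trajectory stays in $\mathcal T$, where $\omega_0\le1/4$. Brouwer's theorem gives a fixed point in $\mathcal T$, which is indefinite for inverse-variance weights. \qed

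\subsection{Proof of Proposition~\ref{prop:cycle}}

Let $x_1=(-1,0)$, $x_2=(1,0)$ and $x_3=(0,1/2)$, and put $V_{jk}=M+\langle x_j,x_k\rangle$ for large $M$. This matrix is positive definite, because the three points are not collinear. We first ignore the truncation.

By symmetry, $\omega_1=\omega_2$ at every step. Since $\lambda=0$, the fit and its residuals depend only on $\gamma=\omega_3/\omega_1$. With $v=(1,1,\sqrt\gamma)^\top$, the loss is proportional to
$$
M\|Rv\|_2^2+\sum_j\Big\|\sum_kR_{kj}v_kx_k\Big\|_2^2,
$$
and $\RSS_j$ is the sum of the $j$-th terms of the two parts, divided by $v_j^2$. The initial value of $\gamma$ tends to one as $M\to\infty$.

Suppose that $M\to\infty$ and $\gamma\to1$. Exactly one symmetric matrix with unit diagonal satisfies $Rv=0$. It has $R_{12}=\gamma/2-1$ and $R_{13}=R_{23}=-\sqrt\gamma/2$, and it lies in $\cE$. Comparison with this matrix shows that the off-diagonal entries of the fit tend to $-1/2$ and that $M\|Rv\|_2^2\to0$. The residuals thus tend to the squared medians of the triangle, namely $\RSS_1\to37/16$ and $\RSS_3\to1/4$. The next value of $\gamma$ is $\RSS_1/\RSS_3$, which tends to $37/4$. Hence there is $\delta\in(0,1)$ such that, for all large $M$, the interval $[1-\delta,1+\delta]$ is mapped into $[9,10]$.

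Now let $\gamma\in[9,10]$ and $M\to\infty$. The limiting problem minimizes $\|Rv\|_2^2$ over $\cE$, and it determines $Rv$ uniquely. By symmetry, we may take $R_{13}=R_{23}$. The objective is then
$$
2(1+R_{12}+R_{13}\sqrt\gamma)^2+(\sqrt\gamma+2R_{13})^2 .
$$
Subject only to $R_{12}\le1$, its minimizer is $R_{12}=1$ and $R_{13}=-3\sqrt\gamma/(\gamma+2)$. This matrix lies in $\cE$, so it solves the limiting problem. It gives $|(Rv)_j|/v_j=(\gamma-4)/(\gamma+2)$ for all three nodes. Hence, uniformly in $\gamma$, the three values $\RSS_j/M$ have the same positive limit, which is less than one. The next value of $\gamma$ therefore tends to one.

For large $M$, the iterates alternate between $[1-\delta,1+\delta]$ and $[9,10]$ forever. Along this trajectory, $4V_{jj}/K\le1/\omega^*_{jj}\le\RSS_j\le V_{jj}$, so the truncation is indeed inactive. \qed

\end{document}
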